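\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator\Fix{Fix}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\N{\mathbb{N}}
\def\sd{\mathbin{\triangle}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\title{Exceptional values in Zhou's fixed point theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhou's fixed point theorem and its generalizations by Yu impose a completeness condition on every value of the correspondence. We determine how many exceptions the existence of a fixed point can tolerate. If a V-ascending correspondence with nonempty values on a complete lattice has no fixed point, then the set of points whose value is not chain-complete contains a copy of the real line. So fewer than continuum many exceptions are harmless. The bound is attained by an ascending correspondence whose values are finite outside a chain isomorphic to the Cantor set. If the values are only asked to have minimal and maximal elements, then the critical chain is that of the rationals. We apply the result to supermodular games on products of complete lattices in which best replies exist and only one player's payoff may fail to be order upper semicontinuous.
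\end{abstract}
\maketitle

\section{Introduction}
Equilibrium existence under strategic complementarities rests on Tarski's theorem \cite{Tar55} that an increasing self-map of a complete lattice has a fixed point. Topkis \cite{Top79} brought this theorem to supermodular games. Since best replies need not be unique, Veinott \cite{Vei92} and Zhou \cite{Zho94} extended it to ascending correspondences whose values are subcomplete sublattices. Yu weakened both the monotonicity and the subcompleteness. The terms in the next statement are recalled in Section \ref{sec:pre}, and $\Fix(F)$ stands for $\{x:x\in F(x)\}$.

\begin{ft}[{\cite[Theorems 1.2 and 1.3]{Yu24a}}]\label{ft:Yu}
Let $F:S\to 2^S$ be a V-ascending correspondence with nonempty values on a nonempty complete lattice. If all values are chain-subcomplete in $S$, or if all values are complete lattices, then $\Fix(F)$ is a nonempty complete lattice.
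\end{ft}

Both hypotheses make the values chain-complete, and this is already enough \cite[Theorem 1.8]{Yu24b}. For existence alone, it suffices that each value has a minimal element, because any choice of minimal elements is increasing (compare \cite[Lemma 2.10]{Yu24a}). All these results constrain the value at \emph{every} point of $S$.

Other results put no completeness condition on the values and restrict the lattice instead. Kukushkin \cite{Kuk13} finds increasing selections of ascending correspondences into sublattices of finite products of chains. Duffus, Laflamme, Pouzet and Woodrow \cite{DLPW13} study ascending correspondences whose values are nonempty convex sublattices. They record that fixed points exist on countable complete lattices and on finite-dimensional ones, and they show that fixed points need not exist on the power set $2^\N$. Thus the hypothesis on the values cannot be dropped everywhere. We ask on which sets it can be dropped, when the complete lattice is arbitrary.

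\subsection*{Main results}
For a correspondence $F$ with nonempty values in a poset, define the \emph{exceptional sets}
\begin{align*}
E(F)&=\{x: F(x)\text{ is not chain-complete}\},\\
E_0(F)&=\{x: F(x)\text{ has no minimal element or no maximal element}\}.
\end{align*}
Zorn's lemma gives $E_0(F)\subset E(F)$. In Fact \ref{ft:Yu} both sets are empty. Our main result is a lower bound on them.

\begin{thm}\label{thm:lower}
Let $F:S\to 2^S$ be a V-ascending correspondence with nonempty values on a nonempty complete lattice. If $F$ has no fixed point, then $E(F)$ contains a copy of the chain $\R$, and $E_0(F)$ contains a copy of the chain $\Q$.
\end{thm}

Hence a fixed point exists as soon as the hypothesis of Fact \ref{ft:Yu} fails at fewer than $2^{\aleph_0}$ points, however bad the values at those points are. No assumption on the size of the continuum is made. Also, on a complete lattice without a copy of $\R$, every V-ascending correspondence with nonempty values has a fixed point. This extends the countable case mentioned above. Neither bound can be improved.

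\begin{thm}\label{thm:sharp}
On the power set of a countably infinite set, there are ascending correspondences $F$ and $F_0$, with nonempty values and without fixed points, such that
\begin{enumerate}
\item $E(F)$ is a chain isomorphic to the Cantor set in $\R$, and $F(x)$ is a finite interval for every $x\notin E(F)$;
\item $E_0(F_0)$ is a countable chain, and $F_0(x)$ has a least and a greatest element for every $x\notin E_0(F_0)$.
\end{enumerate}
\end{thm}

The Cantor set embeds in $\R$ and every countable chain embeds in $\Q$. So the two theorems give an exact answer.

\begin{cor}\label{cor:exact}
For a poset $W$, the following are equivalent.
\begin{enumerate}
\item Every V-ascending correspondence $F:S\to 2^S$ with nonempty values on a nonempty complete lattice, such that $E(F)$ embeds in $W$, has a fixed point.
\item The poset $W$ contains no copy of $\R$.
\end{enumerate}
The same holds with $E_0(F)$ and $\Q$ in place of $E(F)$ and $\R$.
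\end{cor}

This explains the role of completeness in Fact \ref{ft:Yu}. Extremal elements suffice for existence when all values have them, but countably many exceptions can destroy that conclusion. Under completeness, it takes continuum many. Our results concern existence only. The lattice structure of $\Fix(F)$ does not survive a single exception (Example \ref{eg:one}).

The same chain governs the semicontinuity assumption of \cite{MR90} and \cite[Theorem 1.4]{Yu24a}, when the game is in product form and the assumption is relaxed for one player.

\begin{thm}\label{thm:game}
Consider a supermodular game on a product of nonempty complete lattices $S_1,\dots,S_n$, with $n\ge2$. Assume that every player has a best reply to every profile of the others, and that $f_i(\cdot,x_{-i})$ is order upper semicontinuous for all $i\ne1$ and all $x_{-i}$.
\begin{enumerate}
\item If the set of profiles $x_{-1}$ at which $f_1(\cdot,x_{-1})$ is not order upper semicontinuous contains no copy of $\R$, then the game has a pure Nash equilibrium.
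\item There is such a game with $n=2$, bounded payoffs and no pure Nash equilibrium, in which $S_2$ is isomorphic to the Cantor set in $\R$.
\end{enumerate}
\end{thm}

\section{Preliminaries}\label{sec:pre}
This section fixes the terminology and proves the lemmas on which Theorem \ref{thm:lower} rests. A \emph{copy} of a poset is the image of an order embedding of it.

\begin{df}
A poset is \emph{chain-complete} if each of its nonempty chains has a supremum and an infimum in that poset. A subset of a complete lattice $S$ is \emph{chain-subcomplete} in $S$ if it contains $\sup_SC$ and $\inf_SC$ for each of its nonempty chains $C$.
\end{df}

\begin{df}[\cite{Vei92}]
Let $X$ be a poset and $Y$ a lattice. A correspondence $F:X\to2^Y$ is \emph{V-ascending} if $y\wedge y'\in F(x)$ and $y\vee y'\in F(x')$ whenever $x<x'$, $y\in F(x)$ and $y'\in F(x')$. It is \emph{ascending} if this also holds for $x=x'$.
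\end{df}

\begin{eg}\label{eg:one}
Let $S=\{0,u,v\}\cup[1,2]$, where $u$ and $v$ are incomparable and lie between $0$ and $1$. Put $F(x)=\{x\}$ for $x\in\{0,u,v\}$, $F(1)=(1,2]$, and $F(x)=[x,2]$ for $x>1$. Then $F$ is ascending and $E(F)=\{1\}$. The points $u$ and $v$ have no supremum in $\Fix(F)=S\setminus\{1\}$.
\end{eg}

For the application to games, we allow the values to lie in a second lattice. In the rest of this section and in Section \ref{sec:lower}, we make the following assumption.
\begin{itemize}
\item[(S)] $X$ and $Y$ are nonempty complete lattices, $F:X\to2^Y$ is V-ascending with nonempty values, $\tau:Y\to X$ is increasing, and there is no $x\in X$ with $x\in\tau(F(x))$.
\end{itemize}

\begin{df}
An element $a\in Y$ is a \emph{floor} if $a\vee w\in F(x)$ for all $x\ge\tau(a)$ and $w\in F(x)$. An element $b\in Y$ is a \emph{ceiling} if $b\wedge w\in F(x)$ for all $x\le\tau(b)$ and $w\in F(x)$. A \emph{box} is a pair $(a,b)$ of a floor $a$ and a ceiling $b$ with $a\le b$.
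\end{df}

The pair $(\min Y,\max Y)$ is a box, and the join of two floors is a floor.

\begin{lm}\label{lm:floor}
\begin{enumerate}
\item Let $w\in F(x)$. If $\tau(w)\ge x$, then $\tau(w)>x$ and $w$ is a floor. If $\tau(w)\le x$, then $w$ is a ceiling.
\item Let $(a,b)$ be a box. Then $F(x)\cap[a,b]\ne\emptyset$ for every $x\in[\tau(a),\tau(b)]$. Moreover, there is a floor $a'\in[a,b]$ with $\tau(a')>\tau(a)$.
\end{enumerate}
\end{lm}
\begin{proof}
(1) By (S), $\tau(w)\ne x$. If $\tau(w)>x$, then every $x'\ge\tau(w)$ satisfies $x'>x$. As $F$ is V-ascending, $F(x')$ is closed under joins with $w$. The other case is dual.

(2) For any $w\in F(x)$, the element $(w\vee a)\wedge b$ lies in $F(x)\cap[a,b]$. By Part (1), any $a'\in F(\tau(a))\cap[a,b]$ has the last property.
\end{proof}

\begin{lm}\label{lm:min}
Let $(a,b)$ be a box, and let $x\in[\tau(a),\tau(b)]$. If $m$ is a minimal element of $F(x)$, then $a\vee m\in F(x)\cap[a,b]$, and $a\vee m\le w$ for all $x'>x$ and $w\in F(x')\cap[a,b]$. The dual statement holds for $b\wedge m$ when $m$ is maximal in $F(x)$.
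\end{lm}
\begin{proof}
The elements $m\wedge b$ and $m\wedge w$ lie in $F(x)$, so $m\le b$ and $m\le w$ by minimality. Since $a$ is a floor, $a\vee m\in F(x)$.
\end{proof}

The next lemma treats limits of boxes, and it is where completeness of the values is used. Its argument is close to the proofs of \cite[Theorem 1.3]{Yu24a} and \cite[Theorem 1.8]{Yu24b}.

\begin{lm}\label{lm:limit}
Let $U$ be a nonempty set of floors and $V$ a nonempty set of ceilings. Assume that $a:=\sup U\le b:=\inf V$. If $x\in[\tau(a),\tau(b)]$ and $F(x)$ is chain-complete, then $F(x)\cap[a,b]$ has a minimal element.
\end{lm}
\begin{proof}
Write $P=F(x)$. It is closed under joins with elements of $U$ and under meets with elements of $V$. Let $C\subset P$ be a nonempty chain bounded above by $b$. For $v\in V$, the element $v\wedge\sup_PC$ is an upper bound of $C$ in $P$, so $\sup_PC\le v$. Hence $\sup_PC\le b$. Dually, if $C$ is bounded below by $a$, then so is $\inf_PC$.

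By Zorn's lemma, $P$ has a minimal element. It lies below every $v\in V$, so $P':=\{p\in P:p\le b\}$ is nonempty. By the first paragraph and Zorn's lemma, $P'$ has a maximal element $q$. For $u\in U$ one has $u\vee q\in P'$, so $u\le q$. Thus $q\in P\cap[a,b]$. This set is closed under infima in $P$ of nonempty chains, so it has a minimal element.
\end{proof}

\begin{lm}\label{lm:meet}
\begin{enumerate}
\item If $a,b$ are as in Lemma \ref{lm:limit}, then $[\tau(a),\tau(b)]$ meets $E(F)$.
\item If $(a,b)$ is a box, then $[\tau(a),\tau(b)]$ meets $E_0(F)$.
\end{enumerate}
\end{lm}
\begin{proof}
Assume the contrary. We choose $g(x)\in F(x)\cap[a,b]$ for every $x\in[\tau(a),\tau(b)]$. In case (1), let $g(x)$ be a minimal element of this set. For $x<x'$ one has $g(x)\wedge g(x')\in F(x)\cap[a,b]$, so $g$ is increasing. In case (2), let $g(x)=a\vee m$ for some minimal element $m$ of $F(x)$. Then $g$ is increasing by Lemma \ref{lm:min}. In both cases $\tau\circ g$ is an increasing self-map of $[\tau(a),\tau(b)]$. It has a fixed point by Tarski's theorem, contrary to (S).
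\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
Theorem \ref{thm:lower} is the case $X=Y=S$, $\tau=\mathrm{id}$ of the following statement.

\begin{thm}\label{thm:general}
Under Assumption \textup{(S)}, the set $E(F)$ contains a copy of $\R$, and $E_0(F)$ contains a copy of $\Q$.
\end{thm}

Say that a box $(a,b)$ \emph{splits} if $[a,b]$ contains a ceiling $b'$ and a floor $a'$ with $\tau(b')\le\tau(a')$. If all boxes split, then repeated splitting will produce the required chains. The main work lies in the opposite case, where we find more. There we embed $2^\N$ by means of an independent sequence, a standard device (see \cite[Fact 1.2]{DLPW13}). The difficulty is to place the copy inside the exceptional set.

\begin{lm}\label{lm:nosplit}
If some box does not split, then $E_0(F)$ contains a copy of the power set $2^\N$.
\end{lm}
\begin{proof}
Let $(a,b)$ be such a box. Put $X'=[\tau(a),\tau(b)]$ and $F'(x)=F(x)\cap[a,b]$ for $x\in X'$. Then $F'$ is V-ascending, and its values are nonempty by Lemma \ref{lm:floor}. In this proof, suprema and infima are taken in the complete lattices $X'$ and $[a,b]$, also for the empty set. Let
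\[A=\{x\in X':x\le\tau(u)\text{ for some floor }u\in[a,b]\}.\]
It is a down-set of $X'$, contains $\tau(a)$, and is closed under finite joins. By Lemma \ref{lm:floor} (2) for the boxes $(u,b)$, each $x\in A$ even satisfies $x<\tau(u)$ for some floor $u\in[a,b]$. For all $x\in X'$ and $w\in F'(x)$, we have:
\begin{itemize}
\item[(i)] if $\tau(w)\ge x$, then $x\in A$;
\item[(ii)] if $x\in A$, then $\tau(w)\not\le x$;
\item[(iii)] if $x\in A$, then $\tau(w)\in A$.
\end{itemize}
Indeed, in (i) the element $w$ is a floor. If (ii) failed, then $w$ would be a ceiling and the box would split. For (iii), take a floor $u\in[a,b]$ with $x<\tau(u)$, and take $w'\in F(\tau(u))\cap[u,b]$. Then $w\vee w'\in F'(\tau(u))$ and $\tau(w\vee w')\ge\tau(u)$. So $w\vee w'$ is a floor, and $\tau(w)\in A$.

Define increasing maps $\alpha,\beta:X'\to X'$ by
\[\alpha(x)=\tau\Big(\sup\bigcup_{x'\in X',\,x'<x}F'(x')\Big),\qquad
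\beta(x)=\tau\Big(\inf\bigcup_{x'\in X',\,x'>x}F'(x')\Big).\]
The set $G=\{x\in X':x\le\alpha(x)\}$ is closed under arbitrary joins, and $H=\{x\in X':\beta(x)\le x\}$ is closed under arbitrary meets. For $x\in X'$, let $h(x)$ be the least element of $H$ above $x$. The map $h$ is increasing.

\medskip
\emph{Step 1: $G\setminus A$ and $H\cap A$ are contained in $E_0(F)$.}
Let $x\in G$, and suppose that $F(x)$ has a maximal element $m$. By Lemma \ref{lm:min}, $b\wedge m\in F'(x)$ and $\tau(b\wedge m)\ge\alpha(x)\ge x$. Then $x\in A$ by (i). Likewise, if $x\in H$ and $F(x)$ has a minimal element $m$, then $a\vee m\in F'(x)$ and $\tau(a\vee m)\le\beta(x)\le x$. Then $x\notin A$ by (ii).

\medskip
\emph{Step 2: $h(A)\subset A$.}
Fix a floor $u\in[a,b]$. It suffices to find $p\in H\cap A$ with $p\ge\tau(u)$. Let
\[Z=\{z\in A:z\le\tau(u)\vee\beta(z)\},\qquad p=\sup Z.\]
As $\tau(u)\in Z$ and $\beta$ is increasing, $\tau(u)\le p\le\tau(u)\vee\beta(p)$.

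Suppose that $p\notin A$. Then $z<p$ for all $z\in Z$. Take $w\in F(p)\cap[u,b]$. For every $z\in Z$ one has $\tau(w)\ge\tau(u)\vee\beta(z)\ge z$. So $\tau(w)\ge p$, and (i) gives a contradiction. Therefore $p\in A$.

Choose $x'\in A$ with $x'>p$, and choose $w\in F'(x')$. Then $\beta(p)\le\tau(w)$, so $\beta(p)\in A$ by (iii). Thus $p':=\tau(u)\vee\beta(p)$ lies in $A$. From $p\le p'$ we get $p'\le\tau(u)\vee\beta(p')$. Hence $p'\in Z$, so $p'\le p$ and $p\in H$.

\medskip
\emph{Step 3: an independent sequence.}
By induction on $n\in\N$, we construct $x_n\in X'\setminus A$, $w_n\in F'(x_n)$ and $c_n\in A\cap G$. We write $y_n=\tau(w_n)$. Given these elements for all $m<n$, choose a floor $u_n\in[a,b]$ with $\tau(u_n)\ge c_m$ for all $m<n$. Put
\begin{align*}
D_n&=\{d\in A\cap G:d\le y_m\text{ for all }m<n\},\\
x_n&=\sup\{h(\tau(u_n)\vee d):d\in D_n\}.
\end{align*}
Since $\tau(a)\in D_n$, one has $x_n\ge\tau(u_n)$. So we may choose $w_n\in F(x_n)\cap[u_n,b]$. In particular, $y_n\ge\tau(u_n)$.

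We prove that $x_n\notin A$. Otherwise $e:=\sup D_n$ lies in $A$, because $e\le x_n$. Then $e\in D_n$. For $m<n$ one has $e\in D_m$, so $e\le x_m$. This inequality is strict, as $x_m\notin A$. Hence $F'(e)$ is closed under meets with $w_m$, and there is $w\in F'(e)$ with $w\le w_m$ for all $m<n$. Put $e'=e\vee\tau(w)$. By (ii) and (iii), $e'>e$ and $e'\in A$. Moreover $\alpha(e')\ge\alpha(e)\ge e$, and $\alpha(e')\ge\tau(w)$ because $e<e'$. So $e'\in G$. Finally, $e'\le y_m$ for all $m<n$. Thus $e'\in D_n$, which contradicts $e'>e$.

Next we prove:
\begin{equation}\label{eq:cap}
\text{if }z\in A,\ z\le y_n\text{ and }h(z)\le x_n,\text{ then }h(z)\le y_n.
\end{equation}
Let $q=h(z)\wedge y_n$. By Step 2, $q\in A$, so $q<x_n$. This gives $\beta(q)\le\tau(w_n)=y_n$. Also $\beta(q)\le\beta(h(z))\le h(z)$. Hence $q\in H$. As $z\le q$, we get $h(z)\le q\le y_n$.

Suppose that $d\le y_n$ for all $d\in D_n$. Applying \eqref{eq:cap} to each $z=\tau(u_n)\vee d$, we obtain $x_n\le y_n$. Then $x_n\in A$ by (i), which is false. So we may choose $c_n\in D_n$ with $c_n\not\le y_n$. This completes the induction.

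For $m<n$ one has $c_m\le\tau(u_n)\le y_n$. For $m>n$ one has $c_m\le y_n$, because $c_m\in D_m$. Therefore
\begin{equation}\label{eq:indep}
c_m\le y_n\iff m\ne n.
\end{equation}

\emph{Step 4: the embedding.}
For $J\subset\N$, put $c_J=\sup\{c_n:n\in J\}\in G$. By \eqref{eq:indep}, $c_J\le y_n$ if and only if $n\notin J$. So $J\mapsto c_J$ is an order embedding.

Suppose first that $c_J\notin A$ for every infinite $J$. Then the sets $J$ containing all even numbers give a copy of $2^\N$ in $G\setminus A$.

Otherwise, fix an infinite $K\subset\N$ with $c_K\in A$. For $J\subset K$ one has $c_J\in A$, so $h(c_J)\in H\cap A$ by Step 2. If $n\in J$, then $h(c_J)\not\le y_n$ by \eqref{eq:indep}. If $n\notin J$, put $d=\sup\{c_m:m\in J,\ m>n\}$. Then $d\in D_n$ and $c_J\le\tau(u_n)\vee d$, so $h(c_J)\le x_n$. Now \eqref{eq:cap} gives $h(c_J)\le y_n$. Thus $J\mapsto h(c_J)$ is an order embedding of $2^K$ in $H\cap A$.

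In both cases, Step 1 finishes the proof.
\end{proof}

From now on, $T$ is the set of finite words in the letters $0$ and $1$. We write $\mathcal C$ for the set of infinite words, ordered lexicographically. The map
\[v:\mathcal C\to\R,\qquad v(t)=\sum_{n\ge1}2t_n3^{-n}\]
identifies $\mathcal C$ with the Cantor set. Binary expansion shows that $\mathcal C$ contains a copy of $\R$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
The power set of a countably infinite set contains a copy of $\R$, by Dedekind cuts. So by Lemma \ref{lm:nosplit}, we may assume that every box splits. By Lemma \ref{lm:floor} (2) for the box $(a',b)$, the inequality $\tau(b')\le\tau(a')$ in a splitting can be made strict.

Define boxes $(a_s,b_s)$ for $s\in T$, starting with $(\min Y,\max Y)$ at the empty word. Given $(a_s,b_s)$, take a ceiling $b'$ and a floor $a'$ in $[a_s,b_s]$ with $\tau(b')<\tau(a')$. Put
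\[(a_{s0},b_{s0})=(a_s,b'),\qquad(a_{s1},b_{s1})=(a',b_s).\]
Let $I_s=[\tau(a_s),\tau(b_s)]$. Then $I_{s0}$ and $I_{s1}$ are contained in $I_s$, and every point of $I_{s0}$ is strictly below every point of $I_{s1}$.

For $t\in\mathcal C$, apply Lemma \ref{lm:meet} (1) to the floors $a_s$ and the ceilings $b_s$, where $s$ runs through the finite prefixes of $t$. We get a point $e_t\in E(F)$ that lies in all the corresponding intervals $I_s$. The map $t\mapsto e_t$ is strictly increasing, so $E(F)$ contains a copy of $\R$.

For each concatenation $s$ of finitely many blocks $00$ and $11$, choose $q_s\in E_0(F)\cap I_{s01}$ by Lemma \ref{lm:meet} (2). Then $q_{s00s'}<q_s<q_{s11s''}$ for all such words $s,s',s''$. So the points $q_s$ form a countable dense chain without endpoints, which is a copy of $\Q$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}
We work in the lattice $2^T$. The exceptional values will be classes modulo finite sets, an idea suggested by the use of incomplete quotients in \cite{DLPW13}. We attach one class to each branch of the binary tree, which lets all other values be finite.

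Extend each finite word by the letter $1/2$ repeated forever, and order $T\cup\mathcal C$ lexicographically. Denote this linear order by $\prec$. Thus a word beginning with $s0$ precedes $s$, and $s$ precedes a word beginning with $s1$. For $p\in T\cup\mathcal C$, let $P(p)$ be the set of finite prefixes of $p$, including $p$ itself if it is finite. Put
\[L(p)=\{r\in T:r\prec p\},\qquad B(p)=\{y\subset T:y\sd L(p)\subset P(p)\},\]
where $\sd$ is the symmetric difference. The set $B(p)$ is an interval of $2^T$, and it is finite for $p\in T$.

\begin{lm}\label{lm:tree}
Let $p\prec p'$, $y\in B(p)$ and $y'\in B(p')$. Then $y\setminus y'$ is contained in the finite set $P(p)\cap P(p')$. So $y\cap y'$ differs from $y$, and $y\cup y'$ differs from $y'$, only within this set.
\end{lm}
\begin{proof}
Let $s$ be the longest common prefix of $p$ and $p'$. Then $P(p)\cap P(p')=P(s)$. The word $p$ equals $s$ or begins with $s0$, and $p'$ equals $s$ or begins with $s1$. Let $r\in T\setminus P(s)$. If $r\prec s$, then $r\in L(p')\setminus P(p')$, so $r\in y'$. If $s\prec r$, then $r\notin L(p)\cup P(p)$, so $r\notin y$.
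\end{proof}

For $x\subset T$, run the following search from the empty word. At the word $s$,
\begin{itemize}
\item move to $s0$ if $x\subset L(s)$;
\item move to $s1$ if $x\supset L(s)\cup\{s\}$;
\item stop otherwise.
\end{itemize}
Let $\pi(x)\in T\cup\mathcal C$ be the word at which the search stops, or the infinite word that it traces.

\begin{lm}\label{lm:search}
\begin{enumerate}
\item The map $\pi:2^T\to T\cup\mathcal C$ is increasing.
\item For $t\in\mathcal C$, one has $\pi(x)=t$ if and only if $x=L(t)$.
\item If $\pi(x)=s\in T$, then $x\notin B(s)$.
\end{enumerate}
\end{lm}
\begin{proof}
(1) Order the three actions by: move to $s0$, stop, move to $s1$. At each word, the action is increasing in $x$. Given $x\subset x'$, compare the two searches at the first word, if any, where their actions differ.

(2) Let $s$ be a finite prefix of $t$. If $t$ begins with $s0$, then $L(t)\subset L(s)$. If $t$ begins with $s1$, then $L(t)\supset L(s)\cup\{s\}$. Hence $\pi(L(t))=t$. Conversely, assume $\pi(x)=t$. Let $r\in T$, and let $s$ be the longest common prefix of $r$ and $t$. If $t$ begins with $s0$, then $t\prec s\preceq r$ and $x\subset L(s)$, so $r$ lies in neither $x$ nor $L(t)$. If $t$ begins with $s1$, then $r\preceq s\prec t$, and $r$ lies in both.

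(3) Let $r$ be a proper prefix of $s$. If the search moved from $r$ to $r0$, then $r$ lies in neither $x$ nor $L(s)$. If it moved to $r1$, then $r$ lies in both. So $x\in B(s)$ would force $x=L(s)$ or $x=L(s)\cup\{s\}$. In neither case does the search stop at $s$.
\end{proof}

For $s\in T$, put $M(s)=B(s)$. For $t\in\mathcal C$, put
\[L^*(t)=L(t)\sd P(t),\qquad M(t)=\{y\in B(t):y\sd L^*(t)\text{ is finite}\}.\]
For every $p\in T\cup\mathcal C$, the set $M(p)$ is a nonempty sublattice of $B(p)$, and it is stable under finite changes within $P(p)$. Define
\[F:2^T\to2^{2^T},\qquad F(x)=M(\pi(x)).\]
By Lemmas \ref{lm:tree} and \ref{lm:search} (1), $F$ is ascending.

If $\pi(x)\in T$, then $F(x)$ is a finite interval, and $x\notin F(x)$ by Lemma \ref{lm:search} (3). If $\pi(x)=t\in\mathcal C$, then $x=L(t)$. As $x\sd L^*(t)=P(t)$ is infinite, again $x\notin F(x)$. So $F$ has no fixed point.

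Let $t\in\mathcal C$. If $P(t)\cap L^*(t)$ is infinite, then $M(t)$ has no minimal element. Otherwise $P(t)\setminus L^*(t)$ is infinite, and $M(t)$ has no maximal element. Hence $E(F)=E_0(F)=\{L(t):t\in\mathcal C\}$. The map $t\mapsto L(t)$ is increasing, and it is injective by Lemma \ref{lm:search} (2). This proves Part (1).

For Part (2), we change $M(t)$ for each $t\in\mathcal C$ that is not eventually constant, replacing it by
\[\{y\in B(t):y\cap P(t)\text{ is finite or cofinite in }P(t)\}.\]
This is again a sublattice of $B(t)$ that is stable under finite changes within $P(t)$. So the resulting correspondence $F_0$ is ascending. The new value has a least and a greatest element. It does not contain $L(t)$, because $L(t)\cap P(t)$ consists of the prefixes followed by the letter $1$ in $t$, and this set is neither finite nor cofinite in $P(t)$. Thus $F_0$ has no fixed point, and $E_0(F_0)$ is the countable chain of the sets $L(t)$ with $t$ eventually constant.\qed

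\section{Nash equilibria of supermodular games}
We recall the definitions for games in product form, and then prove Theorem \ref{thm:game}.

\begin{df}[\cite{Top79,MR90}]
A \emph{supermodular game} on $\prod_{i=1}^nS_i$ is given by payoffs $f_i:\prod_jS_j\to\R$, each supermodular in $x_i$ and with increasing differences in $(x_i,x_{-i})$. The set of \emph{best replies} $R_i(x_{-i})$ is the set of maximizers of $f_i(\cdot,x_{-i})$. A \emph{pure Nash equilibrium} is a profile $x$ with $x_i\in R_i(x_{-i})$ for all $i$.

A real function $f$ on a complete lattice is \emph{order upper semicontinuous} if, for every nonempty chain $C$, the upper limit of $f$ along $C$ directed upwards is at most $f(\sup C)$, and its upper limit along $C$ directed downwards is at most $f(\inf C)$.
\end{df}

Each $R_i$ is ascending, by Topkis's familiar argument. For $z\le z'$ in $S_{-i}$, $y\in R_i(z)$ and $y'\in R_i(z')$, one has
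\begin{align*}
0\le f_i(y,z)-f_i(y\wedge y',z)&\le f_i(y\vee y',z)-f_i(y',z)\\
&\le f_i(y\vee y',z')-f_i(y',z')\le0.
\end{align*}
If $f_i(\cdot,z)$ is order upper semicontinuous, then $R_i(z)$ is chain-subcomplete by the definition. If it is also nonempty, then it has a minimal element. This element is the least one, since $R_i(z)$ is a sublattice.

\begin{proof}[Proof of Theorem \ref{thm:game} (1)]
Put $X=\prod_{i\ne1}S_i$ and $Y=S_1$. For $y\in Y$, define
\[\Phi_y:X\to X,\qquad\Phi_y(x)=\big(\min R_i(y,x_{-i})\big)_{i\ne1}.\]
This expression is increasing in $x$ and in $y$. By Tarski's theorem, $\tau(y):=\inf\{x:\Phi_y(x)\le x\}$ is a fixed point of $\Phi_y$. The formula shows that $\tau$ is increasing.

The set $E(R_1)$ is contained in the set of profiles where $f_1(\cdot,x_{-1})$ is not order upper semicontinuous, so it contains no copy of $\R$. By Theorem \ref{thm:general}, there are $x\in X$ and $y\in R_1(x)$ with $x=\tau(y)$. Then $(y,x)$ is a Nash equilibrium.
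\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:game} (2)]
We keep the notation of Section \ref{sec:sharp}, with the sets $M(t)$ used for Part (1) of Theorem \ref{thm:sharp}. Let
\[S_2=\mathcal C,\qquad S_1=\{(t,y)\in\mathcal C\times2^T:y\in B(t)\}.\]
By Lemma \ref{lm:tree}, $S_1$ is a sublattice of $\mathcal C\times2^T$. It is closed in the product topology, because the membership of a given word in $L(t)$ or $P(t)$ depends on finitely many letters of $t$. In $\mathcal C\times2^T$, suprema and infima of nonempty sets are limits of finite joins and meets. Hence $S_1$ is a complete lattice.

Let $k(t,y)\in\{0,1,2\}$ be the number of finite sets among the two sets $y\setminus L^*(t)$ and $L^*(t)\setminus y$. Thus $k(t,y)=2$ if and only if $y\in M(t)$. We check that $k$ is supermodular on $S_1$. For fixed $t$, the function $k(t,\cdot)$ is the sum of the indicator functions of an ideal and of a filter of $B(t)$, and both are supermodular. For $t\prec t'$, Lemma \ref{lm:tree} gives $k(t,y\cap y')=k(t,y)$ and $k(t',y\cup y')=k(t',y')$, so the required inequality is an equality.

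For $y\subset T$, let $\rho(y)\in\mathcal C$ be the word traced from the empty word by moving from $s$ to $s1$ if $s\in y$, and to $s0$ otherwise. The map $\rho$ is increasing. One has $\rho(y)=t$ if and only if $y$ agrees with $L(t)$ on $P(t)$. In particular, $\rho(y)\ne t$ for every $y\in M(t)$. Define bounded payoffs by
\begin{align*}
f_1((t,y),t')&=k(t,y)-\big(v(t)-v(t')\big)^2,\\
f_2((t,y),t')&=-\big(v(t')-v(\rho(y))\big)^2.
\end{align*}
Any function of the coordinate $t$ alone is modular on $S_1$, and $S_2$ is a chain. So each payoff is supermodular in the player's own strategy. The cross terms $2v(t)v(t')$ and $2v(\rho(y))v(t')$ are products of increasing functions, so both payoffs have increasing differences. The payoff $f_2$ is continuous in $t'$, hence order upper semicontinuous.

The best replies are $R_1(t')=\{t'\}\times M(t')$ and $R_2(t,y)=\{\rho(y)\}$, and they are nonempty. An equilibrium would satisfy both $y\in M(t')$ and $\rho(y)=t'$, which is impossible.
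\end{proof}

\section{Conclusion}
For V-ascending correspondences with nonempty values on complete lattices, the completeness hypothesis of Zhou and Yu can be dropped on any set that contains no copy of $\R$, and a fixed point still exists. No larger class of exceptional sets, defined by order type and closed under subsets, has this property. For extremal elements in place of completeness, the chain $\Q$ plays the same role. The application to games covers product strategy spaces with one discontinuous player. We have not determined the corresponding threshold when several players are discontinuous.

\end{document}
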